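\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\Tower}{\textup{\textsc{Tower}}}
\newcommand{\Basic}{\mathbf{Basic}}
\newcommand{\Simple}{\mathbf{Simple}}
\newcommand{\fin}{\hfill$\dashv$}

\begin{document}
\begin{frontmatter}

\title{Halting of User-Feedback Dialogues on Finitely Constrained Hypothesis Graphs Is Decidable and Tower-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the user-feedback dialogues of Motoura, Hoshino, Hosomi and Sadamasa, an abductive reasoner shows hypothesis graphs and the user says which of their subgraphs are wanted or unwanted. Such a dialogue may go on for ever. This article determines exactly when it must stop, assuming that the user has finitely many targets and that the admissible graphs are specified by finitely many forbidden subgraphs. We prove: (i) every continuation of a dialogue terminates if and only if the remaining candidates have bounded path length, and otherwise they include a family of periodic cycles with hubs; (ii) this is decidable, and it is \Tower-complete when the alphabet is part of the input. The underlying theorem covers relational structures of every arity: a class defined by finitely many forbidden non-induced substructures is well-quasi-ordered if and only if it has bounded treedepth, and deciding this is \Tower-complete. This extends the finitely constrained case of Ding's theorem on graphs and settles, for non-induced substructures, a decision problem raised by Cherlin.
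\end{abstract}

\end{frontmatter}

\section{Introduction}

\emph{Weighted abduction} explains observations by a \emph{hypothesis graph}, whose vertices are first-order literals and whose labelled hyperedges record how these literals are related. The graph that a reasoner ranks first need not be the one that its user wants. Motoura, Hoshino, Hosomi and Sadamasa \cite{MHHS} therefore proposed two types of dialogue protocols, $\Basic$ and $\Simple$, in which the user approves or rejects subgraphs of the presented graphs and the reasoner obeys all feedback received so far.

A protocol has the \emph{halting property} if all its dialogues are finite. It is shown in \cite{MHHS} that this property can fail on hypothesis graphs, and that it is restored if every turn must contain feedback on a subgraph of bounded order. This leaves open what causes an unrestricted dialogue to run for ever, and whether a reasoner can tell that the feedback received so far has removed the danger. Two examples indicate what is involved. In both, we only consider positive literals of the predicate shown.

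\begin{example}
Let $C_n$ consist of the literals $\mathtt p(x_1,x_2),\dots,\mathtt p(x_n,x_1)$, where $n\ge3$. No $C_n$ embeds into another, so the reasoner may present them in turn while the user rejects each. Suppose that the user instead rejects the three graphs formed by two edges that make a path on three variables. Then every connected component of a remaining candidate has at most two variables, and no infinite sequence of rejections is possible. \fin
\end{example}

\begin{example}\label{ex:hub}
Let $\mathtt{Next}(t,t',h)$ say that event $t'$ follows event $t$ on host $h$. Suppose that the user rejects every graph made of two such literals with different hosts. This excludes the cycles in which each literal has its own host, but it leaves the graphs
\[
\{\mathtt{Next}(t_1,t_2,h),\ \mathtt{Next}(t_2,t_3,h),\ \dots,\ \mathtt{Next}(t_n,t_1,h)\},
\]
in which $h$ is a \emph{hub}. Variables can also recur much less regularly. In the path consisting of the literals $\mathtt{Next}(t_i,t_{i+1},h_{\nu(i)})$, where $2^{\nu(i)}$ is the largest power of two dividing $i$, they recur at every scale. \fin
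\end{example}

For ordinary graphs, a long path can be closed into a cycle without creating any new small subgraph. With higher arities this fails. The additional arguments may tie distant parts of a path together in an arbitrary way, and forbidden subgraphs can detect these ties. Our main task is to show that a periodic cycle can nevertheless be found.

\paragraph{Contributions of This Article}
Call a class \emph{finitely constrained} if it is defined by finitely many forbidden and finitely many required subgraphs. Subgraphs are not assumed to be induced.
\begin{enumerate}
\item We prove that a finitely constrained class of formula graphs, and in particular of relational structures, is well-quasi-ordered if and only if its paths have bounded length. Otherwise it contains a family of periodic cycles with hubs, which we call \emph{wheels} (Theorem~\ref{thm:main}).
\item We prove that the two cases can be distinguished algorithmically, and that the problem is \Tower-complete when the alphabet is part of the input (Theorem~\ref{thm:tower}). In particular, it has no algorithm of elementary running time.
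\item We deduce an exact halting criterion for $\Basic$ and $\Simple$, with the same complexity, when the candidates are defined by finitely many forbidden subgraphs and the target set is finite (Theorem~\ref{thm:dialogue}). The criterion applies at any turn and does not depend on the targets.
\end{enumerate}
Table~\ref{tab} compares these results with the case of ordinary graphs.

\begin{table}[ht]
\centering
{\footnotesize
\begin{tabular}{lll}
\toprule
 & Ordinary graphs \cite{Ding} & Formula graphs, relational structures\\
\midrule
Criterion & bounded paths & bounded paths (Theorem \ref{thm:main})\\
Obstructions & cycles & wheels (Theorem \ref{thm:main})\\
Decision problem & linear time & \Tower-complete (Theorem \ref{thm:tower})\\
\bottomrule
\end{tabular}}
\caption{Well-quasi-ordering of classes with finitely many forbidden subgraphs.}
\label{tab}
\end{table}

\paragraph{Organisation}
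After discussing earlier work, we introduce the basic notions in Section~\ref{sec:graphs}. Section~\ref{sec:wheels} proves the characterisation and Section~\ref{sec:complexity} determines its complexity. Section~\ref{sec:dialogues} applies both to dialogues.

\section{Related Work}

Formula graphs and the protocols studied here come from \cite{MHHS}, where the non-terminating dialogues are built from cycles.

Ding \cite{Ding} characterised the subgraph-closed classes of ordinary graphs that are well-quasi-ordered. With finitely many forbidden subgraphs, his criterion says that one of them is a disjoint union of paths. Cherlin \cite{Cherlin} raised the decidability of well-quasi-ordering for finitely constrained classes of structures in general. We answer the question for non-induced substructures in all finite relational signatures, and make no claim about forbidden induced substructures. Decision procedures are known for other orders, including the factor order on words \cite{ALM}, consecutive orders \cite{IR}, and labelled induced subgraphs in finitely presented classes of bounded clique-width \cite{DL}.

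Braunfeld, Dawar, Eleftheriadis and Papadopoulos \cite{BDEP} lifted a different dichotomy for monotone classes, that of nowhere density, from graphs to relational structures. They also use Ramsey-type arguments to control the additional arguments of tuples. The second pattern in Example~\ref{ex:hub} is borrowed from the power graphs of Lozin, Razgon and Zamaraev \cite{LRZ}.

Some of our tools are known. Lemma~\ref{lem:wqo} is Ding's induction. Lemma~\ref{lem:chain} is a version of the induced path theorem of Galvin, Rival and Sands \cite{GRS}, proved by the method of Ne\v{s}et\v{r}il and Ossona de Mendez \cite{NO}; see also \cite[Lemma 2.3]{HMST}. The programs in Section~\ref{sec:complexity} are tree-walking transducers, and composing them to obtain the effect of nested pebbles is an idea of Engelfriet and Maneth \cite{EM}. The new steps are Lemmata~\ref{lem:descent} and~\ref{lem:close}, and the encoding in Theorem~\ref{thm:tower}.

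\section{Formula Graphs and Wheels}\label{sec:graphs}

In this section we fix our terminology and prove the two easier implications of the characterisation.

\subsection{Facts and Embeddings}

An \emph{alphabet} has finitely many sorts, constants, first-order predicate symbols and second-order predicate symbols, and no function symbols. There are infinitely many variables of each sort. Embeddings are syntactic, so equality is treated like any other binary predicate.

\begin{definition}[Formula Graphs]
A \emph{fact} is either a first-order literal or a \emph{hyperedge} $\mathtt R(l_1,\dots,l_m)$, where $\mathtt R$ is an $m$-ary second-order symbol and the $l_i$ are literals. A \emph{formula graph} is a finite set of facts that contains the literals of each of its hyperedges. For a finite set $S$ of facts, $\gen S$ is the least formula graph containing $S$, and $\var(S)$ is the set of variables in $S$.

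A \emph{renaming} is a sort-preserving injection on variables. We say that $S$ \emph{embeds} into $S'$, written $S\le S'$, if some renaming maps $S$ onto a subset of $S'$. \fin
\end{definition}

These are the formula graphs and the embeddability relation of \cite{MHHS}, since an injective substitution that fixes all constants maps variables to variables.

\begin{remark}\label{rem:structures}
Relational structures are a special case. Take one sort, no constants and one unary predicate $\mathtt e$, and forbid negative literals and equalities. Represent an element $x$ by $\mathtt e(x)$ and a tuple $R(x_1,\dots,x_m)$ by the hyperedge $\mathtt R(\mathtt e(x_1),\dots,\mathtt e(x_m))$. Embeddings are then the injective homomorphisms. \fin
\end{remark}

\begin{definition}
For finite sets $\mc P$ and $\mc N$ of formula graphs, $\mc C(\mc P,\mc N)$ is the class of formula graphs into which every member of $\mc P$ and no member of $\mc N$ embeds. A class is \emph{well-quasi-ordered} (\emph{wqo}) if every infinite sequence $G_1,G_2,\dots$ in it has $G_i\le G_j$ for some $i<j$. \fin
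\end{definition}

Up to isomorphism, only finitely many graphs embed into a given one. Hence a class is wqo if and only if it has no infinite \emph{antichain}, that is, no infinite set of pairwise incomparable members.

\subsection{Bounded Paths}

The \emph{Gaifman graph} of $S$ has vertex set $\var(S)$, and two variables are adjacent when they occur in a common fact. It is the same for $S$ and $\gen S$. A \emph{path} of $S$ is a path in this graph. A class has \emph{bounded paths} if there is a common bound on the lengths of the paths of its members.

An \emph{elimination forest} of a graph is a rooted forest on its vertices in which, of any two adjacent vertices, one is an ancestor of the other. Its \emph{height} is the largest number of vertices on a branch. If a graph has no path on $N$ vertices, depth-first search gives an elimination forest of height less than $N$. Conversely, an elimination forest of height $d$ excludes paths on $2^d$ vertices \cite[Chapter 6]{NO}. Thus having bounded paths is the same as having bounded \emph{treedepth}.

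\begin{lemma}\label{lem:wqo}
Every class with bounded paths is wqo.
\end{lemma}
\begin{proof}
We show by induction on $d$, for all alphabets at once, that the finite sets of facts with an elimination forest of height at most $d$ are wqo. For $d=0$ there are only finitely many such sets. For $d>0$, split a set into its variable-free facts and one part for each tree of the forest. In each part, replace the root variable by a new constant, using one constant for each sort. The resulting sets are wqo by induction, and an embedding between two of them gives an embedding between the original parts. Different parts have no variable in common. The claim follows from Higman's lemma \cite{Higman}, which states that finite sequences over a wqo are wqo under domination by subsequences.
\end{proof}

\subsection{Wheels}

\begin{definition}[Wheels]
A \emph{block} is a finite set $B$ of facts with a set $K\subseteq\var(B)$ of \emph{hubs} and two non-empty tuples $\bar x,\bar y$ from $\var(B)\setminus K$ such that:
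\begin{enumerate}
\item $\bar x$ and $\bar y$ have the same length and sorts, and all their entries are distinct;
\item the Gaifman graph of $B$ is connected after $K$ is deleted.
\end{enumerate}
For $n\ge3$, the \emph{wheel} $W_n(B)$ is obtained from $n$ copies of $B$, which share $K$ and are otherwise disjoint, by identifying $\bar y$ in copy $t$ with $\bar x$ in copy $t+1$ for every $t$ modulo $n$. \fin
\end{definition}

\begin{lemma}\label{lem:antichain}
For every block $B$, the wheels $W_n(B)$ for which $n$ is a power of two and $n>2|\var(B)|$ form an antichain.
\end{lemma}
\begin{proof}
A larger wheel has more variables than a smaller one. So suppose that $\varphi$ embeds $W_n(B)$ into $W_{n'}(B)$, where $n<n'$ are as stated. Let $R_n$ be the Gaifman graph of $W_n(B)$ with the hubs deleted. It is connected and has at least $n$ vertices.

Let $K_1$ be the set of hubs adjacent to some non-hub. They have degree at least $n$, whereas all other variables of either wheel have degree at most $2|\var(B)|$. Hence $\varphi$ permutes $K_1$. Since $R_n$ is connected and has more than $|K|$ vertices, $\varphi$ maps it into $R_{n'}$.

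Reducing the numbers of the copies modulo $n$ gives a homomorphism $p:R_{n'}\to R_n$ that is bijective on each neighbourhood. The endomorphism $g=p\circ\varphi$ of $R_n$ is thus injective on each neighbourhood. Some positive power $e$ of $g$ is idempotent, and so has a fixed point. If $e(u)=u$ and $v$ is a neighbour of $u$, then $v$ and $e(v)$ are neighbours of $u$ with the same image under $e$, so $e(v)=v$. By connectedness $e$ is the identity, and $g$ is an automorphism.

It follows that $\deg\varphi(v)=\deg g(v)=\deg v$ for each $v$ in $R_n$. The image $\varphi(R_n)$ is therefore closed under taking neighbours in the connected graph $R_{n'}$. This is impossible because $R_{n'}$ has more vertices.
\end{proof}

\section{From Long Paths to Wheels}\label{sec:wheels}

It remains to obtain wheels from a sufficiently long path. We first isolate the property of finitely constrained classes that we need.

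\begin{definition}
A family $\mc K$ of finite sets of facts is \emph{$k$-local} if it is invariant under renamings, and a set belongs to $\mc K$ exactly when all its subsets with at most $k$ facts do. \fin
\end{definition}

A $k$-local family is closed under subsets. The \emph{shape} of a fact is its class under renamings. We number the distinct variables of a fact in order of first occurrence and call these numbers its \emph{places}. In this section, $\mc K$ is $k$-local with $k\ge2$, every fact has at most $r\ge2$ variables, and there are at most $c$ shapes. A function is \emph{elementary} if it can be computed in time bounded by a tower of exponentials of fixed height.

We shall mark the variables that may recur along a path. If the marked variables form a long chain of their own, we reroute the path through them and lower a numerical invariant. If they do not, we construct wheels.

\subsection{Threads}

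\begin{definition}[Threads]
A \emph{thread} $T$ of length $\ell$ is a sequence $f_1,\dots,f_\ell$ of facts together with a set $X$ of \emph{marked} variables such that:
\begin{enumerate}
\item $f_i$ and $f_{i+1}$ share an unmarked variable for each $i<\ell$;
\item $f_i$ and $f_j$ share only marked variables if $|i-j|\ge2$.
\end{enumerate}
It is \emph{in $\mc K$} if its set of facts is. The graph $H(T)$ has the marked variables occurring in $T$ as its vertices, and two of them are adjacent when they occur in a common interval of at most $k+1$ consecutive facts. \fin
\end{definition}

\begin{lemma}\label{lem:chain}
Let $s\ge2$, $q\ge1$ and $n\ge s^{s^q}$. Let $y_0,\dots,y_n$ be distinct, and let $E_1,\dots,E_n$ be sets of size at most $s$ with $y_{j-1},y_j\in E_j$. Then there are distinct $z_0,\dots,z_q$ among the $y_j$, and $E'_1,\dots,E'_q$ among the $E_j$, such that
\[
E'_j\cap\{z_0,\dots,z_q\}=\{z_{j-1},z_j\}\qquad(1\le j\le q).
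\]
\end{lemma}
\begin{proof}
Draw an arc from $y_{j-1}$ to every other $y_i$ in $E_j$. All vertices are reachable from $y_0$, and at most $s^t$ are within distance $t$ of it. Hence there is a shortest path $u_0,\dots,u_p$ with $p=s^q$. Let $F_i$ be the set that defines the arcs leaving $u_{i-1}$. It contains $u_{i-1}$ and $u_i$, and no $u_{i'}$ with $i'>i$.

Now form a second digraph, with an arc from $u_i$ to every other $u_{i'}$ in $F_i$. Its arcs decrease the index, and all its $p+1$ vertices are reachable from $u_p$. So it has a shortest path $z_0,\dots,z_q$. Let $E'_j$ be the set that defines the arcs leaving $z_{j-1}$. It contains $z_{j-1}$ and $z_j$. It contains no later vertex of this path because the path is shortest, and no earlier one because those have larger indices.
\end{proof}

\subsection{Rerouting a Thread}

\begin{definition}[Profiles]
For a thread of length $\ell$, let $\alpha_i$ be the number of marked variables in $f_i$, and put $\alpha_i=0$ outside $1\le i\le\ell$. The \emph{profile at position $i$} is
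\[
(\alpha_i,\ \alpha_{i-1}+\alpha_{i+1},\ \dots,\ \alpha_{i-k}+\alpha_{i+k})\in\{0,\dots,2r\}^{k+1}.
\]
Profiles are ordered lexicographically. The \emph{profile of the thread} is the largest profile at any of its positions. \fin
\end{definition}

\begin{lemma}\label{lem:descent}
There is an elementary function $N(\ell)=N(\ell,k,r)$ with the following property. If $T$ is a thread in $\mc K$ and $H(T)$ has a path on $N(\ell)$ vertices, then there is a thread in $\mc K$ of length $\ell$ whose profile is strictly smaller than that of $T$.
\end{lemma}
\begin{proof}
Put $s=r(k+1)$, $q=2(2s)^\ell$ and $N(\ell)=s^{s^q}+1$. Each edge of the given path is contained in the variable set of an interval of at most $k+1$ facts. By Lemma~\ref{lem:chain}, there are such intervals $I_1,\dots,I_q$ and a set $Z=\{z_0,\dots,z_q\}\subseteq X$ with $\var(I_j)\cap Z=\{z_{j-1},z_j\}$.

Let $X'=X\setminus Z$. Let $\Gamma$ be the graph on the positions covered by these intervals in which two positions are adjacent when their facts share a variable outside $X'$. It is connected, since each interval is connected and $z_j$ occurs in both $I_j$ and $I_{j+1}$. A variable outside $X'$ occurs in at most $2(k+1)$ of these positions, so all degrees are less than $2s$. Each position contains at most two members of $Z$, so $\Gamma$ has more than $(2s)^\ell$ vertices. It therefore has a shortest path with $\ell$ vertices. The facts along this path, with $X'$ marked, form a thread $T'$ in $\mc K$.

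Consider any position of $T'$, and let $i$ be the corresponding position of $T$. Let $d$ be the least distance in $T$ from $i$ to a position whose fact contains a member of $Z$. Since $i$ lies in some $I_j$, we have $d\le k$. A position at distance less than $d$ from $i$ contains no member of $Z$, so its neighbours in $\Gamma$ are also its neighbours in $T$. As $T'$ repeats no position, induction on $e\le d$ shows that the positions at distance $e$ from $i$ along $T'$ are among those at distance $e$ from $i$ along $T$.

Consequently, none of the entries $0,\dots,d$ of the profile at $i$ increases on passing from $T$ to $T'$. Entry $d$ strictly decreases, because in $T$ it counts an occurrence of a member of $Z$. Thus every profile occurring in $T'$ is strictly smaller than some profile occurring in $T$.
\end{proof}

\subsection{Closing a Thread}

We describe threads by words. The \emph{letter} of $f_i$ records its shape and, for each place, one of the following entries:
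\begin{itemize}
\item the variable itself, if it is marked;
\item `back', if it is unmarked and occurs in $f_{i-1}$;
\item `forward to $p$', if it is unmarked and occurs at place $p$ of $f_{i+1}$;
\item `private', otherwise.
\end{itemize}
Two consecutive letters are \emph{compatible} if the first has a forward entry and its forward entries match the back places of the second bijectively, respecting sorts. A word whose consecutive letters are compatible is realised by a thread: fill the unmarked places with fresh variables and make only the prescribed identifications. Cyclic words of length at least three are realised in the same way.

A set of positions splits into maximal intervals, which we call its \emph{pieces}. Different pieces share only marked variables. Hence, provided the set is not a whole cycle:
\begin{itemize}
\item[$(*)$] the facts at a set of positions are determined, up to renaming unmarked variables, by the words spelled by its pieces.
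\end{itemize}
A \emph{window} is a factor of length $k$.

\begin{lemma}\label{lem:cut}
Let $a_1\cdots a_\ell$ be realised by a thread in $\mc K$, and suppose that the windows starting at $i<j$ are equal. Then $a_1\cdots a_{i-1}a_j\cdots a_\ell$ is realised by a thread in $\mc K$, and all its factors of length $k+1$ occur in the original word.
\end{lemma}
\begin{proof}
The new word agrees with the old one up to position $i+k-1$. From position $i$ onwards, it agrees with the old word shifted by $j-i$. This proves the assertion about factors, and shows that consecutive letters are compatible. Given at most $k$ positions of the new word, leave the pieces that start before $i$ in place, and shift the others by $j-i$. We obtain disjoint, non-adjacent intervals of the old word with the same spellings. Now apply $(*)$ and $k$-locality.
\end{proof}

We use the sunflower lemma \cite{ER} in the following form. Any sequence of $(s+1)!\,p^{s+1}$ sets of size at most $s$ has $p$ terms whose pairwise intersections are all equal to one set, the \emph{kernel}. Repeated sets are allowed, since each term can be padded to size $s+1$ with new elements.

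\begin{lemma}\label{lem:close}
There is an elementary function $g(N)=g(N,k,r,c)$ with the following property. If $T$ is a thread in $\mc K$ of length at least $g(N)$ and $H(T)$ has no path on $N$ vertices, then there is a block $B$ with $W_n(B)\in\mc K$ for all $n>k$.
\end{lemma}
\begin{proof}
Define
\begin{gather*}
\tau=\bigl(c(N+r+2)^r\bigr)^k,\qquad L=(\tau+1)^N,\qquad s=r(L+k),\\
\rho=\bigl(c(2s+r+2)^r+1\bigr)^{L+k},\qquad m=(k+2)(s+1)!\,(k\rho)^{s+1},
\end{gather*}
and $g(N)=(m\tau+1)^N+k$. Let $D$ be the digraph whose vertices are the windows of the word of $T$. Each factor of length $k+1$ gives an arc from its first window to its second. The word of $T$ traces a walk in $D$.

\emph{Step 1: a walk in $D$ that visits no vertex more than $\mu$ times has fewer than $(\mu\tau+1)^N$ terms.}
Take an elimination forest of $H(T)$ of height less than $N$, and join its trees under a new root. The marked variables of a window form a clique in $H(T)$, so they lie on one branch. Call the deepest of them the \emph{tip} of the window, taking the new root if there is none. At most $\tau$ distinct windows have a given tip. The tips of two windows joined by an arc also lie on one branch.

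Suppose that all tips of the walk lie in the subtree rooted at $v$, and that this subtree has height at most $h$. At most $\mu\tau$ terms have tip $v$. They divide the rest of the walk into at most $\mu\tau+1$ subwalks, and the tips of each subwalk lie in the subtree of a single child of $v$. By induction on $h$, the number of terms is at most
\[
\mu\tau+(\mu\tau+1)\bigl((\mu\tau+1)^{h-1}-1\bigr)=(\mu\tau+1)^h-1 .
\]

\emph{Step 2: many short returns to one window.}
By Step 1 with $\mu=m$, some window $w$ occurs at least $m+1$ times. Keep only the part of the word that spans $m+1$ successive occurrences. It traces $m$ closed walks at $w$. Whenever one of them repeats a vertex internally, remove the intervening subwalk by Lemma~\ref{lem:cut}. By Step 1 with $\mu=1$, we arrive at a thread $T'$ in $\mc K$ with word
\[
u_1u_2\cdots u_m\,w,\qquad 1\le|u_i|<L,
\]
in which every $u_i$ is followed by $w$, and $u_iw$ begins with $w$.

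\emph{Step 3: a sunflower of returns.}
Taking every $(k+2)$th index $i$, we obtain $(s+1)!\,(k\rho)^{s+1}$ disjoint, non-adjacent intervals of $T'$ that spell words $u_iw$. Each has at most $s$ marked variables. For $k\rho$ of them, the sets of marked variables form a sunflower. Its kernel $K$ contains the marked variables of $w$. In each of these words, replace the marked variables outside $K$ by numbers, in order of first occurrence. There are at most $\rho$ possible results, so $k$ of the words give the same one.

Thus $T'$ has disjoint, non-adjacent intervals $J_1,\dots,J_k$ that spell
\[
u^{(1)}w,\ \dots,\ u^{(k)}w .
\]
Here the $u^{(t)}$ are copies of one word $u$. They share the variables of $K$, and each has its own copies of the other marked variables.

\emph{Step 4: the wheels.}
For $n>k$, take further such copies and form the cyclic word $u^{(1)}\cdots u^{(n)}$. Every copy in it is followed by $w$. Indeed, if $|u|\ge k$, then each copy begins with $w$. If $|u|<k$, then $u$ is a prefix of $w$, so all copies are equal, and $w$ is a prefix of $uuu\cdots$ because $uw$ begins with $w$. In particular, consecutive letters are compatible.

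The realisation of this cyclic word is a wheel $W_n(B)$. The block $B$ consists of the facts of one copy, its hubs are $K$, and $\bar x$ and $\bar y$ list the unmarked variables shared with the preceding and the following copy. The non-hub variables of $B$ are connected, because consecutive facts share an unmarked variable.

Take at most $k$ positions of the cyclic word. A piece that starts in $u^{(t)}$ has length at most $k$, and so lies within $u^{(t)}w$. Group the pieces by the copy in which they start. There are at most $k$ groups. Since the marked variables of $w$ lie in $K$, different groups share only variables of $K$. Send the groups to different intervals among $J_1,\dots,J_k$, keeping the offsets of their pieces. By $(*)$, the chosen facts are a renaming of a subset of $T'$, and hence belong to $\mc K$. By $k$-locality, $W_n(B)\in\mc K$.
\end{proof}

\subsection{The Characterisation}

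\begin{proposition}\label{prop:local}
There is a computable number $\beta_0$, at most a tower of twos whose height is elementary in $k,r,c$, with the following property. If some member of $\mc K$ has a path on $\beta_0$ variables, then there is a block $B$ with $W_n(B)\in\mc K$ for all $n>k$.
\end{proposition}
\begin{proof}
Let $t=(2r+1)^{k+1}$, which bounds the number of profiles. Put $\ell_0=1$, $\ell_{j+1}=g(N(\ell_j))$ and $\beta_0=r^{r^{\ell_t}}+1$. This iterates an elementary function $t$ times, which gives the stated bound.

Choose a fact for each edge of the given path, and apply Lemma~\ref{lem:chain} with $s=r$ and $q=\ell_t$. Marking all variables other than $z_0,\dots,z_q$, we obtain a thread in $\mc K$ of length $\ell_t$.

Suppose that there is no block as claimed. If $T$ is a thread in $\mc K$ of length $\ell_{j+1}$, then $H(T)$ has a path on $N(\ell_j)$ vertices by Lemma~\ref{lem:close}. Lemma~\ref{lem:descent} then gives a thread in $\mc K$ of length $\ell_j$ with a smaller profile. Descending from $\ell_t$ to $\ell_0$, we obtain $t+1$ distinct profiles, which is a contradiction.
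\end{proof}

\begin{theorem}\label{thm:main}
From an alphabet and finite sets $\mc P,\mc N$ of formula graphs, one can compute a number $\beta$, at most a tower of twos of elementary height, such that the following are equivalent for $\mc C=\mc C(\mc P,\mc N)$:
\begin{enumerate}
\item $\mc C$ is wqo;
\item there is no block $B$ with $W_n(B)\in\mc C$ for all sufficiently large $n$;
\item no member of $\mc C$ has a path on $\beta$ variables;
\item $\mc C$ has bounded paths.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:antichain} gives $1\Rightarrow2$, the implication $3\Rightarrow4$ is trivial, and Lemma~\ref{lem:wqo} gives $4\Rightarrow1$. We prove $2\Rightarrow3$.

Let $v=\sum_{P\in\mc P}|\var(P)|$, and let $k\ge2$ bound the number of facts in each member of $\mc N$. Choose $r$ and $c$ to be valid for every extension of the alphabet by at most $v$ constants. These numbers are elementary in the input. Put $\beta=(v+1)(\beta_0+1)$.

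Suppose that $G\in\mc C$ has a path on $\beta$ variables. Let $A\subseteq G$ be a union of embedded copies of the members of $\mc P$, one for each. Regard the variables of $A$, of which there are at most $v$, as constants. Over the extended alphabet, let $\mc K$ consist of the sets $S$ for which $\gen{S\cup A}$, read over the original alphabet, belongs to $\mc C$. A copy of a member of $\mc N$ in $\gen{S\cup A}$ needs at most $k$ facts of $S$. Hence $\mc K$ is $k$-local.

We have $G\in\mc K$, and deleting $\var(A)$ from the given path leaves a subpath on $\beta_0$ variables. Let $B$ be the block given by Proposition~\ref{prop:local}. Then $\gen{B\cup A}$ is a block over the original alphabet, with the variables of $A$ as additional hubs. Its wheels are the graphs $\gen{W_n(B)\cup A}$, and they belong to $\mc C$ for $n>k$.
\end{proof}

\section{Computational Complexity}\label{sec:complexity}

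In this section we show that the size of the bound in Theorem~\ref{thm:main} reflects the difficulty of the problem. The class \Tower{} consists of the problems decidable in time bounded by a tower of twos of elementary height, and hardness refers to elementary reductions \cite{Schmitz}. It is closed under complement.

We use two standard facts about first-order sentences over non-empty finite binary words with the order relation. Their satisfiability is \Tower-hard \cite{Stockmeyer,Schmitz}. By the translation into finite automata, a satisfiable sentence of length $n$ has a model whose length is at most a tower of twos of height $O(n)$.

\subsection{Programs That Walk on Trees}

\begin{definition}
A \emph{label set} $\Lambda$ is a finite set in which each label has an \emph{index} in $\{0,1,*\}$. Exactly one label, the \emph{root label}, has index $*$. A \emph{$\Lambda$-tree} is a finite rooted tree with labelled nodes in which the children of each node have distinct indices from $\{0,1\}$. Its top node need not carry the root label.

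A \emph{program} $M$ over $\Lambda$ has finitely many states, including an initial state $q_0$. It assigns to each pair of a state and a label a list of at most two \emph{instructions}, numbered from $0$. An instruction gives a new state and a move, either to the parent or to the child with a specified index. A \emph{run} on a $\Lambda$-tree starts from a \emph{configuration}, i.e.\ a state and a node, and executes a sequence of numbered instructions whose destinations exist. The program is \emph{loop-free} if no run on any $\Lambda$-tree repeats a configuration. \fin
\end{definition}

Let $M$ be loop-free, and let the top of $t$ carry the root label $a_0$. The \emph{output} $M(t)$ is the tree of all runs that start at the top of $t$ in state $q_0$. A run that ends with instruction $b$, in state $q$, at a node $v$ labelled $a$, has \emph{position} $v$ and label $(b,q,a)$, of index $b$. The empty run has the top of $t$ as its position and the root label $(*,q_0,a_0)$. The \emph{output label set} consists of this root label and all triples $(b,q,a)$ with $b\in\{0,1\}$.

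Let $t_0$ be the tree consisting of a root and one child of index $0$, over a set of two labels.

\begin{lemma}\label{lem:programs}
From a sentence $\phi$ as above, one can construct in elementary time programs $M_1,\dots,M_e$, each after the first reading the output label set of its predecessor, such that:
\begin{enumerate}
\item $M_1,\dots,M_{e-1}$ are loop-free, and so define trees $t_j=M_j(t_{j-1})$.
\item $M_e$ has at most one instruction for each state and label. Some of its instructions at the root label, called \emph{restarts}, coincide with its instruction for the initial state at that label. Without the restarts, $M_e$ is loop-free.
\item The run of $M_e$ from its initial state at the root of $t_{e-1}$ executes a restart if and only if $\phi$ is satisfiable.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\phi$ in prenex form. We can construct quantifiers $Q_1,\dots,Q_d$ and a deterministic automaton $\mc A$ over $\{0,1\}^d$, of elementary size, such that for every $h\ge1$ the sentence $\phi$ has a model of length at most $h$ exactly when
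\begin{equation}\label{eq:qbf}
Q_1u_1\in\{0,1\}^h\ \cdots\ Q_du_d\in\{0,1\}^h:\quad \mc A\text{ accepts }(u_1,\dots,u_d).
\end{equation}
Here $Q_1=Q_2=\exists$, and the model is the prefix of $u_1$ ending at the first $1$ of $u_2$, or all of $u_1$ if there is none. Each further word gives the value of a variable by its first $1$ within that prefix, or by the last position of the prefix if there is none.

In every tree constructed below, the label of a node determines how many children it has.

\emph{A tall tree.} A \emph{tour program} traverses its input depth first. Its state records whether the current node was entered from its parent, from child $0$ or from child $1$. On any $\Lambda$-tree, each move advances in the depth-first order of such visits, so the program is loop-free. List each instruction twice. On an input with $m$ edges, the output is then the complete binary tree of depth $2m$. Applying $O(|\phi|)$ such programs in succession to $t_0$, we obtain a complete binary tree of depth $h$, where $h$ is at least the length of a shortest model of $\phi$ if there is one.

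\emph{The quantifiers.} We successively build complete binary trees of depth $ih$, for $i=1,\dots,d$. A node at depth $(j-1)h+p$, where $1\le p\le h$, will have \emph{phase} $j$ and a \emph{vector} in $\{0,1\}^j$, both determined by its label. The root has phase $0$. For $i=1$, the vector is the index of the node.

To pass from $i$ to $i+1$, use a program that first descends into both children, copying phases and vectors. On reaching a leaf it turns round, and it ascends for as long as the current node has phase $i$. Each upward move is offered by two instructions $b=0,1$. Instruction $b$ stores in the state the vector of the node being left, extended by $b$. This is the vector of the new output node, whose phase is $i+1$. The program only descends and then only ascends, so it is loop-free.

On a branch of the final tree, let $u_j$ be the word of indices in phase $j$, read downwards if $d-j$ is even and upwards otherwise. The vectors in phase $d$ then spell $(u_1,\dots,u_d)$. One more descending program copies the tree and runs $\mc A$ on these vectors, so that the label of each leaf determines whether $\mc A$ accepts.

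\emph{Evaluation.} Regard a node whose children have phase $j$ as a disjunction if $Q_j=\exists$, and as a conjunction otherwise. The value at the root is the truth value of \eqref{eq:qbf}. The program $M_e$ evaluates it depth first. On moving up, it carries the value, index and phase of the node just left. It visits child $1$ only when the value of child $0$ does not decide the gate, in which case the gate has the value of child $1$. At the root it stops on the value false and restarts on the value true. All moves other than restarts advance in depth-first order.
\end{proof}

\subsection{Encoding the Programs by Forbidden Substructures}

Forbidden substructures cannot force a tuple to be present. We therefore let each tuple carry one step of every program, so that no step can be separated from the edge along which it moves.

\begin{theorem}\label{thm:tower}
Given an alphabet and finite sets $\mc P,\mc N$, deciding whether $\mc C(\mc P,\mc N)$ is wqo is \Tower-complete. It is \Tower-hard already for relational structures, with the signature in the input, $\mc P=\emptyset$, and at most two tuples in each forbidden structure.
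\end{theorem}
\begin{proof}
For the upper bound, test Condition 3 of Theorem~\ref{thm:main}. If some member has a path on $\beta$ variables, then so does a member generated by copies of the graphs in $\mc P$ and at most $\beta$ further facts. All such graphs can be examined in time elementary in $\beta$ and the input.

For the lower bound, take the programs of Lemma~\ref{lem:programs}. Every relation has arguments $(x_0,y_0,\dots,x_e,y_e)$. A tuple asserts that $x_j$ and $y_j$ lie in \emph{layer} $j$ and that $y_j$ is a child of $x_j$. The relation symbol specifies a label for each argument. In layer $0$ these are the labels of the root and the leaf of $t_0$, and in layer $j\ge1$ they come from the output label set of $M_j$. For $j\ge1$, the symbol also specifies whether the \emph{positions} of $(x_j,y_j)$ are $(x_{j-1},y_{j-1})$ or $(y_{j-1},x_{j-1})$.

We include exactly those symbols that describe a correct step in each layer $j\ge1$. This means that, if $x_j$ and $y_j$ have labels $(b,q,a)$ and $(b',q',a')$, then $a$ and $a'$ are the labels of their positions, $b'\in\{0,1\}$, and instruction $b'$ of $M_j$ for $(q,a)$ enters state $q'$ and moves from the position of $x_j$ to that of $y_j$.

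Let $\mc C$ be the class of structures in which no tuple has repeated entries, and each element is assigned at most one layer, one label, one parent, one position and one child of each index. Any violation involves at most two tuples, so the forbidden structures can be listed in elementary time. By Theorem~\ref{thm:main} and Remark~\ref{rem:structures}, it suffices to show that $\mc C$ has bounded paths if and only if $\phi$ is unsatisfiable.

Suppose that $\phi$ is satisfiable. Then the run of $M_e$ on $t_{e-1}$ restarts for ever. Use the trees $t_0,\dots,t_{e-1}$ as the lower layers and an arbitrarily long initial part of this run as layer $e$, with a new element for each moment. Each step follows an edge of $t_{e-1}$, which follows an edge of $t_{e-2}$, and so on. It thus determines a tuple. These tuples form a member of $\mc C$ with a long path in layer $e$.

Suppose now that $\phi$ is unsatisfiable, and take any member of $\mc C$, ignoring isolated elements. By a \emph{component} we mean a connected component of the parent relation. Each lies in one layer. The positions of a component in layer $j\ge1$ lie in a single component of layer $j-1$, which we call its \emph{base}.

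We claim that, for $j<e$, each component in layer $j$ is a labelled tree whose size is bounded independently of the structure. In layer $0$ it is a copy of $t_0$. In layer $j\ge1$, a walk from parents to children gives a run of $M_j$ on the base. Since $M_j$ is loop-free, such walks have bounded length, and in particular there is no directed cycle. Each element has at most one parent and two children, so the claim follows by induction.

Moreover, a component in layer $j<e$ that contains the root label is isomorphic to a subtree of $t_j$ containing the root. Indeed, an element with that label has no parent, and for $j\ge1$ its position also has the root label. By induction, the base is such a subtree of $t_{j-1}$. Sending each element to the run that leads to it from the top then gives the isomorphism.

A component in layer $e$ is a directed path or cycle, and walking along it gives a run of $M_e$ on its base. If this run restarts, then the base contains the root label. From then on the run follows the true run on $t_{e-1}$, which never restarts. Hence there is at most one restart, and these components also have bounded size.

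Let $s$ bound the sizes of all components. Arrange each component as a chain, and hang it below the chain of its base. The entries of any tuple lie on one branch of the resulting forest. It is therefore an elimination forest of height at most $s(e+1)$, and $\mc C$ has bounded paths.
\end{proof}

In particular, $\beta$ cannot be replaced by an elementary function of the input.

\section{User-Feedback Dialogue Protocols}\label{sec:dialogues}

We now return to dialogues. We first recall the protocols of \cite{MHHS}, for an arbitrary set $\mc X$ of formula graphs as \emph{candidates}. The \emph{properties} of a candidate are the isomorphism classes of the graphs that embed into it. A \emph{feedback} (FB) is a property tagged $pos$, $neg$ or $neutral$. A candidate \emph{satisfies} a set of FBs if it has all the properties tagged $pos$ and none tagged $neg$.

\begin{definition}[Dialogues]
A \emph{dialogue} is a finite or infinite sequence $\mc X_1,\mc F_1,\mc X_2,\mc F_2,\dots$ of sets of candidates and sets of FBs. Call a candidate \emph{available} at turn $i$ if it satisfies all earlier FBs, and a property \emph{new} if no earlier FB mentions it. Both protocols require:
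\begin{enumerate}
\item $\mc X_i$ consists of available candidates, and is non-empty if possible;
\item $\mc F_i$ mentions only new properties of members of $\mc X_i$, is non-empty if there is such a property, and ends the dialogue if it is empty.
\end{enumerate}
In $\Basic$, the set $\mc X_i$ contains a candidate with a new property if one is available, and otherwise ends the dialogue. In $\Simple$, the members of $\mc X_i$ are pairwise non-isomorphic, there are at least two if possible, and otherwise $\mc X_i$ ends the dialogue; also, no FB is neutral.

A dialogue is \emph{towards} a non-empty target set $\mc X_t\subseteq\mc X$ if each property mentioned is tagged $pos$ when all targets have it, $neg$ when none has it, and $neutral$ otherwise. \fin
\end{definition}

Fix either protocol and a finite target set $\mc X_t$. Let $\mc D=\mc X_1,\mc F_1,\dots,\mc X_i,\mc F_i$, with $i\ge0$, be a dialogue of that protocol towards $\mc X_t$ in which each $\mc F_j$ is finite and non-empty. The protocol \emph{halts after $\mc D$} if none of its infinite dialogues towards $\mc X_t$ extends $\mc D$. For $i=0$, this is the halting property of the protocol towards $\mc X_t$. Let $\mc X(\mc D)$ be the set of candidates that satisfy all FBs in $\mc D$.

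\begin{lemma}\label{lem:dialogue}
The protocol halts after $\mc D$ if and only if $\mc X(\mc D)$ is wqo.
\end{lemma}
\begin{proof}
Take an infinite extension of $\mc D$. Every turn mentions a new property, and the targets have only finitely many properties. So every sufficiently late turn $j$ has a negative FB on a property of some $G_j\in\mc X_j$. No later candidate has that property. Hence $G_j\not\le G_{j'}$ for $j<j'$, and $\mc X(\mc D)$ is not wqo.

Conversely, take an infinite antichain in $\mc X(\mc D)$. Discard the finitely many members that embed into a target or are mentioned by an FB in $\mc D$. At each further turn, present the next two members and give a negative FB on each of them. They are available, they are not isomorphic, and each is a new property of itself that no target has. This defines an infinite extension in either protocol.
\end{proof}

\begin{theorem}\label{thm:dialogue}
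Suppose that $\mc X=\mc C(\emptyset,\mc N_0)$ for a finite set $\mc N_0$, and let $\mc X_t$ and $\mc D$ be as above. For each of $\Basic$ and $\Simple$, the following are equivalent:
\begin{enumerate}
\item the protocol halts after $\mc D$;
\item $\mc X(\mc D)$ has bounded paths;
\item there is no block whose sufficiently large wheels all lie in $\mc X(\mc D)$.
\end{enumerate}
This can be decided from the alphabet, $\mc N_0$ and the FBs of $\mc D$, without knowing the targets. The problem is \Tower-complete, even for the null dialogue.
\end{theorem}
\begin{proof}
Let $\mc P$ and $\mc N$ contain representatives of the properties tagged $pos$ and $neg$ in $\mc D$, respectively. Then $\mc X(\mc D)=\mc C(\mc P,\mc N_0\cup\mc N)$. The equivalences follow from Lemma~\ref{lem:dialogue} and Theorem~\ref{thm:main}, and the complexity from Theorem~\ref{thm:tower}. For hardness, take the class constructed there as $\mc X$ and the empty graph as the target.
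\end{proof}

\begin{remark}
Finitely many forbidden subgraphs can express, for instance, that no literal occurs together with its negation, or that each literal is the conclusion of at most one hyperedge. The set of graphs consistent with an arbitrary background theory, which \cite{MHHS} allows as $\mc X$, need not be of this form. For such sets Lemma~\ref{lem:dialogue} still holds, so bounded paths still imply halting and wheels still prevent it. We do not claim that these two cases are then exhaustive. \fin
\end{remark}

\section{Conclusion and Future Work}

\paragraph{Conclusion}
We have shown that a finitely constrained class of formula graphs or relational structures either has bounded paths or contains a periodic family of wheels. This characterises well-quasi-ordering for such classes, and deciding which case holds is \Tower-complete. For candidates defined by finitely many forbidden subgraphs and for finite target sets, the same dichotomy determines whether a user-feedback dialogue is bound to terminate.

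\paragraph{Future Work}
Two questions remain open.
\begin{enumerate}
\item Our lower bound uses relations of unbounded arity. What is the complexity for a fixed alphabet?
\item Does the problem remain decidable when candidates must also be acyclic? The criterion would have to change, since disjoint unions of directed paths are wqo and do not have bounded paths.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{MHHS} S.~Motoura, A.~Hoshino, I.~Hosomi, K.~Sadamasa, A logical formalisation of a hypothesis in weighted abduction: towards user-feedback dialogues, arXiv preprint, February 2025.

\bibitem{Ding} G.~Ding, Subgraphs and well-quasi-ordering, J. Graph Theory 16 (1992) 489--502.

\bibitem{Cherlin} G.~Cherlin, Forbidden substructures and combinatorial dichotomies: WQO and universality, Discrete Math. 311 (2011) 1543--1584.

\bibitem{ALM} A.~Atminas, V.~Lozin, M.~Moshkov, WQO is decidable for factorial languages, Inform. and Comput. 256 (2017) 321--333.

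\bibitem{IR} V.~Ironmonger, N.~Ru\v{s}kuc, Well quasi-order and atomicity for combinatorial structures under consecutive orders, arXiv:2510.01852.

\bibitem{DL} M.~Dumas, A.~Lopez, Well-quasi-ordered classes of bounded clique-width, arXiv:2601.18571.

\bibitem{BDEP} S.~Braunfeld, A.~Dawar, I.~Eleftheriadis, A.~Papadopoulos, Monadic NIP in monotone classes of relational structures, arXiv:2302.05695.

\bibitem{LRZ} V.~Lozin, I.~Razgon, V.~Zamaraev, Well-quasi-ordering versus clique-width, J. Combin. Theory Ser. B 130 (2018) 1--18.

\bibitem{GRS} F.~Galvin, I.~Rival, B.~Sands, A Ramsey-type theorem for traceable graphs, J. Combin. Theory Ser. B 33 (1982) 7--16.

\bibitem{NO} J.~Ne\v{s}et\v{r}il, P.~Ossona de Mendez, Sparsity: Graphs, Structures, and Algorithms, Springer, 2012.

\bibitem{HMST} Z.~Hunter, A.~Milojevi\'c, B.~Sudakov, I.~Tomon, Long induced paths in $K_{s,s}$-free graphs, arXiv:2411.19173.

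\bibitem{EM} J.~Engelfriet, S.~Maneth, A comparison of pebble tree transducers with macro tree transducers, Acta Inform. 39 (2003) 613--698.

\bibitem{Higman} G.~Higman, Ordering by divisibility in abstract algebras, Proc. London Math. Soc. (3) 2 (1952) 326--336.

\bibitem{ER} P.~Erd\H{o}s, R.~Rado, Intersection theorems for systems of sets, J. London Math. Soc. 35 (1960) 85--90.

\bibitem{Schmitz} S.~Schmitz, Complexity hierarchies beyond Elementary, ACM Trans. Comput. Theory 8 (1) (2016), Article 3.

\bibitem{Stockmeyer} L.~J.~Stockmeyer, The complexity of decision problems in automata theory and logic, Ph.D. thesis, MIT, 1974.

\end{thebibliography}

\end{document}
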